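# The Price of Best-scored Selection in Histogram Transform Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histogram transform ensemble averages regression histograms built on randomly rotated, stretched and translated grids. It beats a single histogram on $C^{1,\alpha}$ because the uniform translation cancels the first-order bias. In the algorithm as proposed, however, each member is the best of $M$ candidates, and the translation of a winner is not uniform. We determine what this costs when the grids have equal widths. Without rotations, two candidates erase the whole gain in rate. With independent rotations, the $L_2$ rate remains minimax if and only if $M\lesssim n^{(d-1-2\alpha)/(d+2+2\alpha)}$. When the candidates share a rotation and $d\ge4$, the $L_p$ rate remains minimax if and only if $p\le d/\alpha$. In each case, choosing the smallest training error is, up to constants, the worst of all selection rules. For $d=3$, optimality under all rules is equivalent to Stein's restriction conjecture. Finally, random stretching protects the ensemble against a fixed number of candidates, but not against sufficiently many.

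## 1 Introduction

Averaging over random partitions can improve the order of the bias. Scott (1985) showed this for shifted histograms, and Arlot and Genuer (2014) for purely random forests. Hang, Lin, Liu and Wen (2019) use the same effect in their *histogram transform ensembles*, whose members live on the unit grid pulled back by a random map $H(x)=RSx+b$. A single member has bias of the order of the bin width $h$. The leading term has mean zero over the translation $b$, so the ensemble has bias $O(h^{1+\alpha})$ on $C^{1,\alpha}$. The rotation $R$ and the stretching $S$ play no part in this argument.

Algorithm 1 of that paper contains a step which the argument does not cover. For each member it generates $M$ candidate transforms with a common rotation and keeps the one with the least error. This *best-scored* step makes the translation depend on the data. Does the ensemble still beat a single histogram, and how many candidates can it afford?

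Our answer has three parts. *(i)* For equal bin widths, we give upper bounds that hold for every selection rule, even one that knows the regression function. They show what the rotation is good for: it preserves the cancellation in an integrated sense after the translation has lost its uniformity. *(ii)* We give matching lower bounds for the training error itself. A small ripple added to the regression function makes the winners agree on the phase of their grids, and it can focus their biases at a distant point. *(iii)* We show that random stretching delays this effect but does not remove it.

Section 2 defines the estimator. Section 3 states the results and relates them to earlier work. Section 4 contains the error analysis, Section 5 the proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Preliminaries

Let $\mathcal X=[-\frac12,\frac12]^d$. We observe an i.i.d. sample $D=((X_i,Y_i))_{i\le n}$ from a distribution $\mathrm P$ with regression function $f$. As in the $C^{1,\alpha}$ analysis of Hang et al. (2019), errors are measured away from the boundary: $\|\cdot\|_p$ is the $L_p$ norm on $\mathcal X_0=\{|x|\le0.4\}$, and $2\le p<\infty$ unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb R^d)$, extending functions on $\mathcal X$ by zero.

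For $\alpha\in(0,1]$, the norm $\|f\|_{1,\alpha}$ is the sum of $\sup|f|$, $\sup|\nabla f|$ and the $\alpha$-Hölder constant of $\nabla f$ on $\mathcal X$. We put $e(t)=e^{2\pi it}$, $\hat u(\xi)=\int u(x)e(-x\cdot\xi)\,dx$, and
$$\psi(t)=t-\lfloor t\rfloor-\tfrac12=-\sum_{k\ge1}\frac{\sin 2\pi kt}{\pi k}\qquad(t\notin\mathbb Z).\tag{1}$$
The standard basis vectors are $\mathbf e_l$, and $\nu$ is the uniform distribution on the unit sphere.

Constants may depend on $d,\alpha,p$ and on the numbers $c_0,\kappa$ below. All statements are for sufficiently large $n$.

### 2.2 Histogram Transform

Let
$$H(x)=Ax+b,\qquad A=RS,\qquad S=h^{-1}\operatorname{diag}(s_1,\dots,s_d),$$
where $R\in SO(d)$ has rows $\theta_1,\dots,\theta_d$, the $s_l$ lie in $[c_0,1]$ for a fixed $c_0\in(0,1)$, and $b\in[0,1]^d$. The cells of $H$ are the sets $Q=H^{-1}(k+[0,1)^d)$, $k\in\mathbb Z^d$. The centre $c_H(x)$ of the cell containing $x$ satisfies
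$$c_H(x)-x=-\sum_{j=1}^d\psi(\theta_j\cdot Sx+b_j)\,S^{-1}\theta_j .\tag{2}$$
On $Q\cap\mathcal X$, let $\Pi_Hu$ be the mean of $u$ over that set. Let $f_{D,H}$ be the mean of the $N_Q$ responses observed there, or zero if there are none.

### 2.3 Best-scored Ensembles

A *group* consists of $M$ candidates $H^1,\dots,H^M$, drawn independently of $D$. Their translations are independent and uniform. Their rotations follow one of three schemes:

- *no rotation*, where $R^i=I$;
- *independent rotations*, where the $R^i$ are i.i.d. and Haar distributed;
- *shared rotation*, where $R^1=\dots=R^M$ is Haar distributed.

The stretchings have either *equal widths*, meaning $s_l=1$, or the *Jeffreys prior*, meaning that the $\log s_l^i$ are i.i.d. uniform on $[\log c_0,0]$. Rotations, stretchings and translations are mutually independent.

A *selection rule* is a measurable map that picks a winner $H^*$ from the group, given $D$. The *training-error rule* minimizes
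$$\widehat{\mathcal R}(H)=\frac1n\sum_{i=1}^n(Y_i-f_{D,H}(X_i))^2 .$$
The ensemble averages the winners of $T$ independent groups:
$$f_{D,\mathrm E}=\frac1T\sum_{t=1}^Tf_{D,H_t^*}.$$

Algorithm 1 of Hang et al. (2019) uses a shared rotation. Its pseudocode does not display the translation or specify the error, and it allows a separate range of widths for each candidate. We draw a translation for every candidate and use one range. Hold-out errors are covered in Section 3.5.

## 3 Theoretical Results and Statements

### 3.1 Fundamental Assumptions

**Assumption 1.** $\mathrm P$ belongs to the class $\mathcal P_\alpha$ of distributions for which $X$ is uniform on $\mathcal X$, $|Y|\le2$ and $\|f\|_{1,\alpha}\le1$.

**Assumption 2.** We have $n^{-1/(d+2)}\le h\le n^{-1/(d+4)}$, $T\ge h^{-2\alpha}$, and $M\le n^\kappa$ for a fixed $\kappa$.

This range of $h$ runs from the best width for one histogram to the best width for $C^{1,1}$. Put
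$$N=nh^d,\qquad h_*=n^{-1/(d+2+2\alpha)},\qquad r_n(\gamma)=n^{-(1+\gamma)/(d+2+2\gamma)},$$
and note that $N^{-1/2}\le h$. For a given rule, define
$$\mathcal E_p(h)=\sup_{\mathrm P\in\mathcal P_\alpha}\bigl(\mathbb E\|f_{D,\mathrm E}-f\|_p^2\bigr)^{1/2},\qquad \mathcal E_p^*=\inf_h\mathcal E_p(h).$$
The minimax rate is $r_n(\alpha)$ (Stone, 1982), and the rate of a single histogram is $r_n(0)$. For $M=1$, the usual cancellation gives $\mathcal E_p(h_*)\lesssim r_n(\alpha)$ under every scheme; see Proposition 6.

### 3.2 Results without Rotation and with Independent Rotations

**Theorem 1.** *Take equal widths, no rotation and $M\ge2$. The training-error rule satisfies $\mathcal E_p(h)\asymp h$, and hence $\mathcal E_p^*\asymp r_n(0)$.*

Thus one comparison per member takes the ensemble back to the rate of a single histogram. Rotations change this.

**Theorem 2.** *Take equal widths, independent rotations, $d\ge2$ and $M\ge2$. Every rule satisfies*
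$$\mathcal E_2(h)\lesssim h^{1+\alpha}+N^{-1/2}+h\min\{1,Mh^{d-1}\}^{1/2}.$$
*The training-error rule also satisfies the reverse inequality, and for this rule*
$$\mathcal E_2^*\asymp r_n(\alpha)+\min\Bigl\{r_n(0),\ \bigl(M^d/n^{d+1}\bigr)^{1/(4d+2)}\Bigr\}.$$

The rate is therefore minimax exactly when $M\lesssim n^{(d-1-2\alpha)/(d+2+2\alpha)}$. It equals the single-histogram rate exactly when $M\gtrsim n^{(d-1)/(d+2)}$. In the plane with $\alpha=1$, two candidates already turn $n^{-1/3}$ into $n^{-3/10}$.

### 3.3 Results with a Shared Rotation

Call $q<\infty$ an *extension exponent* if, for all bounded measurable $G$ on the sphere,
$$\Bigl\|\int G(\theta)\,e(\theta\cdot x)\,d\nu(\theta)\Bigr\|_{L_q(\mathbb R^d)}\le C\sup|G|.\tag{3}$$
Stein's restriction conjecture asserts (3) for all $q>2d/(d-1)$. We use three published ranges:

- $q\ge2(d+1)/(d-1)$ for all $d\ge2$ (Tomas, 1975; Stein, 1993);
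- $q>4$ for $d=2$ (Fefferman, 1970);
- $q>13/4$ for $d=3$ (Guth, 2016).

**Theorem 3.** *Take equal widths, a shared rotation, $d\ge2$ and $M\ge2$. Let*
$$\alpha_p=\min\Bigl\{\alpha,\ \frac dp,\ \frac{d-1}2\Bigr\}.$$

*(i) The training-error rule satisfies $\mathcal E_p(h)\gtrsim h^{1+\alpha_p}+N^{-1/2}$. Moreover, $|\mathbb Ef_{D,\mathrm E}(x)-f(x)|\gtrsim h$ for some $\mathrm P\in\mathcal P_\alpha$ and some $x\in\mathcal X_0$.*

*(ii) If $p=2$, or if $d/\alpha_p$ is an extension exponent, then every rule satisfies $\mathcal E_p(h)\lesssim h^{1+\alpha_p}+N^{-1/2}$. The training-error rule then has $\mathcal E_p^*\asymp r_n(\alpha_p)$.*

For $d\ge4$ the condition in (ii) always holds, because $d/\alpha_p\ge d\ge2(d+1)/(d-1)$. In these dimensions the ensemble is minimax in $L_p$ if and only if $p\le d/\alpha$, whatever the number $M\ge2$ of candidates. At a single point, its worst-case bias has the same order as that of one histogram.

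The use of (3) cannot be avoided.

**Theorem 4.** *Take equal widths, a shared rotation, $d\ge2$, $M=2$ and $q=d/\alpha$. Then $\mathcal E_q(h_*)\lesssim r_n(\alpha)$ holds uniformly over all rules if and only if $q$ is an extension exponent. In particular, for $d=3$, its validity for every $\alpha\in(0,1)$ is equivalent to the restriction conjecture for the sphere in $\mathbb R^3$.*

### 3.4 Results with Random Stretching

**Theorem 5.** *Take the Jeffreys prior and the training-error rule.*

*(i) Fix $M$ and $\underline c>0$, and let $h=h_*$. Under any rotation scheme, and for every $p$,*
$$\bigl(\mathbb E\|f_{D,\mathrm E}-f\|_p^2\bigr)^{1/2}\le C(M,\underline c)\,r_n(\alpha)$$
*for all $\mathrm P\in\mathcal P_\alpha$ with $\int_{\mathcal X}|\nabla f|^2\ge\underline c$.*

*(ii) With a shared rotation, $d\ge3$ and $M\ge n^d$, both lower bounds of Theorem 3(i) hold.*

With few candidates, the widths decide the comparison and the translation stays almost uniform. With many, several candidates have nearly the best widths, and the translation decides among them.

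### 3.5 Comments and Discussions

Minimax rates on $C^{1,\alpha}$ are known for Mondrian forests (Mourtada, Gaïffas and Scornet, 2020) and for oblique tessellation forests (O'Reilly and Tran, 2021). Cattaneo, Klusowski and Underwood (2023) reach higher smoothness by debiasing. These results use partitions independent of the data, and we claim no novelty for $M=1$.

The $C^{1,\alpha}$ theorem of Hang et al. (2019) concerns jointly fitted cell values, but its bias bound also rests on unselected translations. The analyses of best-scored forests known to us, such as Hang and Wen (2019), transfer a bound for one tree to the forest, so they cannot detect cancellation between members. Cannings and Samworth (2017) use the same selection scheme for random projections in classification. To our knowledge, the results above are the first to determine when this cancellation survives selection.

It is an old observation that accuracy of members can be bought at the expense of their diversity (Krogh and Vedelsby, 1995; Breiman, 2001). Our examples with equal widths make the exchange extreme. All candidates have the same approximation error up to a factor $1+o(1)$, yet choosing among them can cost the ensemble a power of $n$.

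As usual for minimax lower bounds, the hard regression functions depend on $n$ and $h$. The effect is not due to reusing the training sample: by Lemma 8(c), Theorems 1–3 also hold for the error on an independent sample of size $n$. Nor does it require noiseless labels: for $h\ge h_*$, the hard distributions may have unit noise variance on $\mathcal X_0$.

Several tools are classical. The $L_2$ bound in Proposition 7 is a form of the trace inequality of Agmon and Hörmander (1976). Lemma 9 uses Poisson summation as in Kendall (1948), and the random signs in Proposition 10 follow Salem and Zygmund (1954). Focusing waves are standard examples in harmonic analysis. The new step is to make the least squares score select them, through identity (5) below.

## 4 Error Analysis

### 4.1 Isolating the Selection Error

Define
$$B_H(x)=\nabla f(x)\cdot(c_H(x)-x),\qquad \bar B=\mathbb E[B_{H^*}\mid D],\qquad \beta=\mathbb E\,\Pi_{H^*}f-f .$$
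Then $|B_H|\lesssim h$, and Taylor's formula gives
$$\Pi_Hf-f=B_H+O(h^{1+\alpha})\quad\text{on }\mathcal X_0.\tag{4}$$
We call $\bar B$ the *selection error*. By (2), it vanishes if the rule ignores the translations.

**Proposition 6.** *For every scheme and every rule,*
$$\bigl(\mathbb E\|f_{D,\mathrm E}-f-\bar B\|_p^2\bigr)^{1/2}\lesssim h^{1+\alpha}+N^{-1/2}$$
*uniformly on $\mathcal P_\alpha$, and*
$$\mathcal E_p(h)\gtrsim h^{1+\alpha}+N^{-1/2}+\sup_{\mathrm P\in\mathcal P_\alpha}\|\beta\|_p .$$

### 4.2 Bounding the Selection Error

**Proposition 7.** *Let $d\ge2$, with independent or shared rotations. Put $M_0=1$ for a shared rotation with equal widths, and $M_0=M$ otherwise. For every rule, every $D$ and every extension exponent $q$,*
$$\|\bar B\|_2\lesssim h\,(M_0h^{d-1})^{1/2},\qquad \|\bar B\|_q\lesssim M_0\,h^{1+d/q}.$$

### 4.3 Analysis of the Training Error

A *test distribution* has $Y=f(X)+\sigma\mathbf 1_{\mathcal X_0}(X)\varepsilon$. Here $\varepsilon$ is an independent random sign, and $f$ is smooth and supported in $\mathcal X_0$ with $\|f\|_{1,\alpha}\le1$. We allow any $\sigma\in[0,1]$ if $h\ge h_*$, and take $\sigma=0$ otherwise.

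**Lemma 8.** *(a) Let $\varepsilon_i=Y_i-f(X_i)$ satisfy $|\varepsilon_i|\le\sigma\le3$. For fixed $H$,*
$$\widehat{\mathcal R}(H)=\frac1n\sum_i\varepsilon_i^2+\|f-\Pi_Hf\|^2-\frac1n\sum_{Q:\,N_Q>0}\operatorname{Var}(Y\mid X\in Q)+V_H,$$
*where $(\mathbb E|V_H|^\ell)^{1/\ell}\le C_\ell(h+\sigma)hn^{-1/2}$ for every $\ell$.*

*(b) For a test distribution, put*
$$\mathcal S(H)=\|f-\Pi_Hf\|^2-\frac{s_1\cdots s_d}{N}\bigl(\|f-\Pi_Hf\|^2+\sigma^2|\mathcal X_0|\bigr).$$
*The training-error rule satisfies*
$$\mathbb E\Bigl[\mathcal S(H^*)-\min_i\mathcal S(H^i)\Bigr]\lesssim\Delta:=h^{2+\alpha+d/2-1/4}.$$

*(c) With equal widths, (b) also holds for the rule that minimizes the squared error of $f_{D,H}$ on an independent sample of size $n$.*

Let $m(y)=\prod_j\frac{\sin\pi y_j}{\pi y_j}$ and $J_u(A)=\int|\hat u(\xi)|^2\bigl(1-m(A^{-\top}\xi)^2\bigr)d\xi$.

**Lemma 9.** *For real smooth $u$ supported in $\mathcal X_0$,*
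$$\bigl|\,\|u-\Pi_Hu\|^2-J_u(A)\bigr|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}(|\hat u|*|\hat u|)(A^\top k).$$
*For fixed $u$, the right side is $O(h^\infty)$, meaning $O(h^\ell)$ for every $\ell$.*

### 4.4 Lower Bounds for the Selection Error

For $f=f_0+g$, the fact that $\Pi_H$ is an orthogonal projection gives
$$\|f-\Pi_Hf\|^2=\|f_0-\Pi_Hf_0\|^2-2\langle\Pi_Hf_0-f_0,\,g\rangle+\|g-\Pi_Hg\|^2.\tag{5}$$
Suppose that the first and last terms are nearly constant within a group. Minimizing the error then means maximizing the bias in the direction $g$, which is what an adversary would do.

**Proposition 10.** *Take equal widths, $M\ge2$ and the training-error rule. Let $\rho=1$ without rotation, $\rho=\min\{1,Mh^{d-1}\}^{1/2}$ for independent rotations, and $\rho=h^{(d-1)/2}$ for a shared rotation. Some test distribution has*
$$\|\beta\|_2\ge c\,h\rho-Ch^{1+\alpha}.$$

**Proposition 11.** *Take a shared rotation and the training-error rule. Assume either equal widths with $d\ge2$ and $M\ge2$, or the Jeffreys prior with $d\ge3$ and $M\ge n^d$. Some test distribution has $\|\beta\|_p\gtrsim h^{1+d/p}$ for all $p\in[2,\infty]$.*

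## 5 Proofs

Say that $V$ has *size* $v$ if $(\mathbb E|V|^\ell)^{1/\ell}\le C_\ell v$ for every $\ell$. By the Marcinkiewicz–Zygmund inequality, a sum of $k$ independent centred variables of size $v$ has size $v\sqrt k$. Bounding $\max_i|V_i|^\ell$ by the sum, with $\ell$ large, shows that for every $\epsilon>0$,
$$V_1,\dots,V_M\text{ of size }v\quad\Longrightarrow\quad\max_i|V_i|\text{ has size }h^{-\epsilon}v.\tag{6}$$

By Chernoff's bound, every cell of a given $H$ that lies in $\mathcal X$ holds between $N/2$ and $CN$ sample points, except with probability $O(h^{-d}e^{-cN})$. All quantities below are bounded by powers of $n$. The exceptional event therefore contributes $O(h^\infty)$, and we omit it. *Conditioning on the cells* means conditioning on which cell contains each $X_i$. The observations remain independent under this conditioning.

Finally, let $Z$ and $Z'$ be real centred functions of independent translations $b$ and $b'$. Jensen's inequality in $b'$ gives
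$$\mathbb E\max(Z,Z')\ge\mathbb E\max(Z,0)=\tfrac12\mathbb E|Z|\ge\tfrac12|\mathbb E\,Ze(-b_1)|.\tag{7}$$
If the widths are equal and $Z=\langle B_H,u\rangle$, then by (1) and (2) the right side, for fixed $R$, is
$$\frac h{4\pi}\Bigl|\int u(x)\,\bigl(\theta_1\cdot\nabla f(x)\bigr)\,e(\theta_1\cdot x/h)\,dx\Bigr|.\tag{8}$$

### 5.1 Proofs Related to Section 4.1

**Proof of Proposition 6.** Fix $H$ and condition on the cells. For each of the $O(h^{-d})$ cells meeting $\mathcal X_0$, let $\zeta_Q$ be the value of $\sqrt N(f_{D,H}-\Pi_Hf)$ on $Q$. These variables are independent and have size $1$. Hence
$$N^{p/2}\|f_{D,H}-\Pi_Hf\|_p^p\le Ch^d\sum_Q|\zeta_Q|^p\le C+V,$$
where $V$ has size $h^{d/2}$. By (6),
$$\mathbb E\|f_{D,H^*}-\Pi_{H^*}f\|_p^p\lesssim N^{-p/2}.\tag{9}$$
Given $D$, the variables $B_{H_t^*}(x)$ are i.i.d. and bounded by $Ch$. Their average differs from $\bar B(x)$ by a variable of size $hT^{-1/2}\le h^{1+\alpha}$. Together with (4) and (9), this proves the first assertion.

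For the second, first let $Y_i=\varepsilon_i$ be independent signs, and set
$$W(x)=\mathbf 1_{\mathcal X_0}(x)\,N^{-1}\sum_j\varepsilon_j\mathbf 1\{|x-X_j|\le h\}.$$
Then $\mathbb E\|W\|^2\lesssim1/N$. Writing $Q_i$ for the cell of $X_i$, we have
$$\langle f_{D,H},W\rangle=\sum_{i,j}G_{ij}\varepsilon_i\varepsilon_j,\qquad G_{ij}=\frac{|Q_i\cap\mathcal X_0\cap\{|x-X_j|\le h\}|}{N\,N_{Q_i}}.$$
If $Q_i\subset\mathcal X_0$, convexity shows that the numerator of $G_{ii}$ is at least $ch^d$. Thus $\operatorname{tr}G\ge c/N$. There are $O(nN)$ nonzero entries, each $O(h^d/N^2)$, so $\sum G_{ij}^2\lesssim h^d/N^2$.

All moments of a Rademacher chaos of order two are comparable. The quadratic form therefore differs from $\operatorname{tr}G$ by a variable of size $h^{d/2}/N$. By (6), $\mathbb E\langle f_{D,\mathrm E},W\rangle\gtrsim1/N$, and Cauchy–Schwarz yields $\mathcal E_p(h)\gtrsim\mathcal E_2(h)\gtrsim N^{-1/2}$.

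For any $\mathrm P$, Jensen's inequality and (9) now give
$$\|\beta\|_p\le\mathcal E_p(h)+CN^{-1/2}\lesssim\mathcal E_p(h).$$

Lastly, take $f(x)=ch^{1+\alpha}\cos(2\pi\xi\cdot x)$ with $|\xi|=2\sqrt d/h$. The mean of $e(\xi\cdot x)$ over a cell has modulus $|m(A^{-\top}\xi)|\le1/(2\pi)$. So $|\Pi_Hf|\le\frac16\sup|f|$ on $\mathcal X_0$, whereas $|f|\ge\frac12\sup|f|$ on a fixed fraction of $\mathcal X_0$. Hence $\|\beta\|_p\gtrsim h^{1+\alpha}$. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Proposition 7.** All expectations are conditional on $D$. By (2), $|\bar B|$ is at most $Ch$ times the sum of the moduli of $d^2$ functions of the form
$$U(x)=\mathbb E\bigl[w\,\psi(\xi\cdot x+b_j^*)\bigr],\qquad \xi=S^*\theta_j^*,\quad w\in[-1,1].$$
The series (1) has uniformly bounded partial sums. Therefore $|U|\le\sum_{k\ge1}|U_k|/k$, where $U_k(x)=\mathbb E[w\,e(kb_j^*)\,e(k\xi\cdot x)]$.

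For each candidate, $S^i\theta_j^i$ falls in a given ball of radius $r$ with probability $O((hr)^{d-1})$. For $\xi$ this probability is thus $O(M_0(hr)^{d-1})$. If $\xi'$ is an independent copy of $\xi$, then
$$\|U_k\|_2^2\lesssim\int|U_k(x)|^2e^{-\pi|x|^2}dx\le\mathbb E\,e^{-\pi k^2|\xi-\xi'|^2}\lesssim M_0(h/k)^{d-1}.$$
Summing the norms over $k$ proves the first bound.

For the second, suppose first that the rotation is shared and the widths are equal. Conditioning on $\theta_j$ gives $U_k(x)=\int G(\theta)e(k\theta\cdot x/h)\,d\nu(\theta)$ with $|G|\le1$. By (3) and scaling, $\|U_k\|_q\lesssim(h/k)^{d/q}$. In general, split the expectation into $M$ terms according to the index $i$ of the winner, and argue in the same way conditionally on $S^i$. Summing over $k$ completes the proof. ∎

### 5.3 Proofs Related to Section 4.3

**Proof of Lemma 8.** (a) Let $u_i=Y_i-\Pi_Hf(X_i)$, with cell means $\bar u_Q$. Then
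$$n\widehat{\mathcal R}(H)=\sum_iu_i^2-\sum_{Q:\,N_Q>0}N_Q\bar u_Q^2 .$$
The variables $u_i^2-\varepsilon_i^2$ are i.i.d., are bounded by $C(h+\sigma)h$, and have mean $\|f-\Pi_Hf\|^2$. Conditionally on the cells, the variables $N_Q\bar u_Q^2$ are independent, with mean $\operatorname{Var}(Y\mid X\in Q)$ and size $(h+\sigma)^2$. So $V_H$ has size
$$(h+\sigma)hn^{-1/2}+(h+\sigma)^2h^{-d/2}n^{-1}.$$
The second term is at most a constant times the first, because $N^{-1/2}\le h$.

(b) Only cells meeting $\mathcal X_0$ contribute to the sum of variances, and each has volume $h^d/(s_1\cdots s_d)$. Thus $\widehat{\mathcal R}(H)=n^{-1}\sum\varepsilon_i^2+\mathcal S(H)+V_H$. We always have $n^{-1/2}\le h^{1+d/2}$, and $n^{-1/2}\le h^{1+\alpha+d/2}$ if $h\ge h_*$. For every admissible $\sigma$, therefore, $V_H$ has size $h^{2+\alpha+d/2}$. Now apply (6) with $\epsilon=1/4$.

(c) For $x\in\mathcal X$, the error $f_{D,H}(x)-f(x)$ has size $h$. Conditioning on $D$, we see that the hold-out error is the sum of a term independent of $H$, a variable of size $(h+\sigma)hn^{-1/2}$, and
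$$\|f_{D,H}-f\|^2=\|f-\Pi_Hf\|^2+h^d\sum_Q\bar u_Q^2 .$$
As in (a), the last term may be replaced, with an error of the same size, by
$$h^d\sum_Q\frac{\operatorname{Var}(Y\mid X\in Q)}{\max(N_Q,N/2)}.$$
Moving one $X_i$ changes this by $O((h+\sigma)^2h^d/N^2)$. By the bounded differences inequality, its deviation from its mean has size $(h+\sigma)^2n^{-1/2}/N$. The mean is $\gamma(\|f-\Pi_Hf\|^2+\sigma^2|\mathcal X_0|)$, with $\gamma\ge0$ independent of $H$. By (6), the winner minimizes $\|f-\Pi_Hf\|^2$, and hence $\mathcal S$, up to an expected error $O(\Delta)$. ∎

**Proof of Lemma 9.** Let $U(x)$ be the mean of $u$ over $x+A^{-1}[-\frac12,\frac12]^d$, so that $\hat U(\xi)=\hat u(\xi)m(A^{-\top}\xi)$. Then $\|\Pi_Hu\|^2=(\det A)^{-1}\sum_cU(c)^2$, where $c$ runs over the cell centres. By Poisson summation, this is a sum over $k\in\mathbb Z^d$ of $\widehat{U^2}(A^\top k)$ times unimodular factors. The term $k=0$ is $\|u\|^2-J_u(A)$, and $|\widehat{U^2}|\le|\hat u|*|\hat u|$. The last claim holds because $\hat u$ decays rapidly and $|A^\top k|\ge c_0|k|/h$. ∎

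### 5.4 Proofs Related to Section 4.4

**Proof of Proposition 10.** Fix a nonzero smooth radial $f_0$ supported in $\mathcal X_0$, with $\|f_0\|_{1,\alpha}\le\frac12$. By Lemma 9 and rotational symmetry, $\|f_0-\Pi_Hf_0\|^2$ is independent of $H$ up to $O(h^\infty)$. Let $\chi=\partial_1f_0$ and $F=\chi\nabla f_0$. By symmetry, $\hat F(0)=\|\chi\|^2\mathbf e_1$.

*The ripple.* Let $L$ be a large constant and $K=\lceil c_L\rho^{-2}\rceil$. Since $\rho^{-2}\le h^{1-d}$, for small $c_L$ there are $Lh$-separated unit vectors $\omega_1=\mathbf e_1,\omega_2,\dots,\omega_K$ with first coordinates at least $\frac12$. Put
$$g(x)=a\chi(x)\sum_{l=1}^K\pm\cos(2\pi\omega_l\cdot x/h),\qquad a=\frac{h^{1+\alpha}}{\sqrt K\log n}.$$
Apply Hoeffding's inequality to random signs on a net of mesh $1/n$. For some choice of signs, the derivatives of the sum of order $k\le2$ are $O(h^{-k}\sqrt{K\log n})$ on $\mathcal X$. Then $\|g\|_{1,\alpha}\le\frac12$, so $f=f_0+g$ defines a test distribution. The frequencies $\pm\omega_l/h$ are $L$-separated, so $\|g\|\le\gamma:=Ca\sqrt K$.

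*The best candidate.* Let $Z_H=\langle\nabla f_0\cdot(c_H-x),g\rangle$. The integral in (8), taken with $f_0$ and $u=g$ at $\theta_1=\theta$, equals
$$\frac a2\sum_l\pm\,\theta\cdot\Bigl[\hat F\Bigl(\frac{\omega_l-\theta}h\Bigr)+\hat F\Bigl(\frac{-\omega_l-\theta}h\Bigr)\Bigr].$$
Let $\Omega$ be the set of unit vectors within $c'h$ of some $\omega_l$, with $c'$ small. For $\theta\in\Omega$, one of the $2K$ terms $\theta\cdot\hat F$ has modulus at least $\|\chi\|^2/4$. The others sum to $O(1/L)$, by the rapid decay of $\hat F$. So for large $L$, (8) is at least $cah$ on $\Omega$.

With probability at least $c$, some candidate has $\theta_1^i\in\Omega$. Without rotation this is certain. In the other schemes it follows from $\nu(\Omega)\gtrsim Kh^{d-1}$, which is $\gtrsim1/M$ for independent rotations and $\gtrsim1$ for a shared one.

Condition on the rotations. If such a candidate exists, apply (7) to it and any other candidate. If not, the conditional mean of $\max_iZ_{H^i}$ is still nonnegative. Hence $\mathbb E\max_iZ_{H^i}\ge cah$.

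*The winner.* Since $f_0$ is smooth, $\langle\Pi_Hf_0-f_0,g\rangle=Z_H+O(h^2\gamma)$. Identity (5) and Lemma 8(b) give
$$\mathbb EZ_{H^*}\ge cah-C(h^2\gamma+\gamma^2+\Delta).$$
The same lower bound holds for $\langle\beta,g\rangle$, with a larger $C$. Dividing by $\gamma$,
$$\|\beta\|_2\ge ch\rho-Ch^{1+\alpha}-Ch^{1+d/2-1/4}\log n .$$
The last term is $o(h\rho)$, because $\rho\ge h^{(d-1)/2}$. ∎

**Proof of Proposition 11.** Write $\lambda=1/h$ and $\delta=\max_l(1-s_l)$. Thus $\delta=0$ for equal widths, and $\delta>0$ occurs only when $d\ge3$. All estimates below are uniform in $H$.

*Step 1: a spike and a ripple with the same Fourier transform on a sphere.* Fix a real, even, smooth $\Psi$, supported within distance $1/20$ of $\pm\mathbf e_1$, with $\Psi(\mathbf e_1)=1$. Fix a real, even, smooth $\eta$, supported in $\{0.1\le|t|\le0.2\}$, with $\int\eta=1$. Define real even functions $\varphi$ and $g_0$ by
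$$\hat\varphi(\xi)=\Psi(h\xi),\qquad \hat g_0(\xi)=a\,\Psi(h\xi)\,\hat\eta(|\xi|-\lambda),\qquad a=c\,h^{1+\alpha+(d-1)/2}.$$

We use the standard bound for the wave kernel $I(y,t)=\int\Psi(\xi)e(y\cdot\xi-t|\xi|)\,d\xi$: for every $\ell$,
$$|I(y,t)|\le C_\ell(1+|t|)^{-(d-1)/2}\bigl(1+\bigl||y|-|t|\bigr|\bigr)^{-\ell}.$$
It holds for every amplitude in $C_c^\infty(\mathbb R^d\setminus\{0\})$, by stationary phase in the angle and integration by parts in the radius (Stein, 1993, Chapter VIII). Since
$$g_0(x)=a\lambda^d\int\eta(t)\,e(\lambda t)\,I(\lambda x,\lambda t)\,dt,$$
the derivatives of $g_0$ of order $k$ are $O(a\lambda^{(d-1)/2+k})$.

Let $g$ be $g_0$ times a fixed smooth even cutoff that equals $1$ for $|x|\le0.25$ and $0$ for $|x|\ge0.3$. By the same bound, $g-g_0$ is $O(h^\infty)$ in every Schwartz seminorm, so we may use $\hat g_0$ in place of $\hat g$. For small $c$, we have $\|g\|_{1,\alpha}\le\frac12$ and $\sup|g|\lesssim h^{1+\alpha}$.

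Fix a smooth $f_0$ supported in $\mathcal X_0$, with $\|f_0\|_{1,\alpha}\le\frac12$ and $f_0(x)=c_1x_1$ for $|x|\le0.35$, where $c_1>0$. Let $f=f_0+g$.

*Step 2: the cross term.* For $|x|\le0.3$, the function $\Pi_Hf_0-f_0$ equals $L_H(x):=c_1\mathbf e_1\cdot(c_H(x)-x)$, which we regard as defined on $\mathbb R^d$. For a real even Schwartz function $u$, (1) and (2) give
$$\langle L_H,u\rangle=\frac{c_1h}{\pi s_1}\sum_j(\theta_j\cdot\mathbf e_1)\sum_{k\ge1}\frac{\sin2\pi kb_j}{k}\,\hat u(kS\theta_j).$$
For $u=\varphi$ or $u=g_0$, only $k\le2/c_0$ contribute, and only $k=1$ contributes when $\delta=0$. Put
$$z(H)=\frac{c_1}\pi\sum_j(\theta_j\cdot\mathbf e_1)\,\Psi(\theta_j)\sin2\pi b_j .$$
Differentiating in $(s_1,\dots,s_d)$, we obtain
$$\langle L_H,\varphi\rangle=h\,(z(H)+O(\delta)),\qquad\langle L_H,g\rangle=ah\,z(H)+O(a\delta)+O(h^\infty).\tag{10}$$
If $d\ge3$, then $a\lesssim h^{2+\alpha}$, so $a\delta=o(h^2)\delta$.

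*Step 3: the two squares.* We have $1-m(y)^2=\frac{\pi^2}3|y|^2+\mu(y)$ with $|\nabla\mu(y)|\lesssim|y|^3$. Also $A^{-\top}=RS^{-1}$. Therefore
$$J_{f_0}(A)-J_{f_0}(\lambda R)=\frac{h^2}{12}\sum_l(s_l^{-2}-1)\|\partial_lf_0\|^2+O(h^4\delta)\asymp h^2\delta,$$
because no partial derivative of $f_0$ vanishes identically. Since $\nabla(m^2)$ is bounded,
$$J_g(A)-J_g(\lambda R)=O(h^{2+2\alpha}\delta).$$

We claim that
$$\|g-\Pi_Hg\|^2-J_g(A)=o(ah)+o(h^2)\delta.\tag{11}$$
For $\delta>\frac12$, this follows from $\|g\|^2\lesssim h^{2+2\alpha}$. For $\delta\le\frac12$, we apply Lemma 9.

The function $|\hat g_0|*|\hat g_0|$ is supported within distance $0.1\lambda$ of $0$ and of $\pm2\lambda\mathbf e_1$. Moreover $(1-\delta)\lambda|k|\le|A^\top k|\le\lambda|k|$. Only boundedly many $k\neq0$ contribute, and each has $|k|\ge1.9$. As $|k|^2$ is an integer, in fact $|k|\ge2$. Hence $w=A^\top k$ satisfies $|w|\ge2\lambda(1-\delta)$.

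If $|\xi|$ and $|w-\xi|$ both lie within $r\le\lambda$ of $\lambda$, the parallelogram law gives
$$4|\xi-w/2|^2=2|\xi|^2+2|w-\xi|^2-|w|^2\lesssim\lambda r+\lambda^2\delta .$$
Such $\xi$ also lie in a spherical shell of thickness $2r$, so they occupy volume $O\bigl(r(\lambda r+\lambda^2\delta)^{(d-1)/2}\bigr)$. Summing over dyadic $r\ge1$ against the rapid decay of $\hat\eta$,
$$(|\hat g_0|*|\hat g_0|)(w)\lesssim a^2\lambda^{(d-1)/2}+a^2\lambda^{d-1}\delta^{(d-1)/2}\lesssim ah^{1+\alpha}+h^{2+2\alpha}\delta .$$
The last step uses that $\delta=0$ or $d\ge3$. This proves (11).

*Step 4: the winner.* Write
$$\mathcal S(H)=\Bigl(1-\frac1N\Bigr)\|f-\Pi_Hf\|^2-\frac{\sigma^2|\mathcal X_0|}N+\frac{1-s_1\cdots s_d}N\bigl(\|f-\Pi_Hf\|^2+\sigma^2|\mathcal X_0|\bigr).$$
The last term lies in $[0,Ch^2\delta]$. Let $\tau=2(1-1/N)ah$. By (5), Lemma 9 and Steps 2 and 3, there is a function $\mathcal S_0$ of the rotation alone such that
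$$ch^2\delta-o(\tau)\le\mathcal S(H)-\mathcal S_0(R)+\tau z(H)\le Ch^2\delta+o(\tau).$$
The rotation is shared and $\Delta=o(\tau)$. Lemma 8(b) therefore yields
$$\mathbb E\Bigl[z(H^*)-\frac{ch^2}\tau\delta^*\Bigr]\ge\mathbb E\max_i\Bigl[z(H^i)-\frac{Ch^2}\tau\delta^i\Bigr]-o(1).\tag{12}$$

By (7), $\mathbb E\max\{z(H^1),z(H^2)\}$ is at least the positive constant $\frac{c_1}{4\pi}\int|(\theta\cdot\mathbf e_1)\Psi(\theta)|\,d\nu$. For equal widths, the right side of (12) is thus at least a positive constant.

The same holds under the Jeffreys prior. There $\mathbb P(\delta\le a)\gtrsim a^d\gtrsim n^{-3d/5}$ and $M\ge n^d$, so at least two candidates have $\delta^i\le a$, except with probability $O(h^\infty)$. For the first two such candidates, $h^2\delta^i/\tau\le h$. Their translations are still independent and uniform, so (7) applies to them.

Since $h^2/\tau\to\infty$, (10) and (12) give $\mathbb E\langle L_{H^*},\varphi\rangle\gtrsim h$. For $|x|\le0.3$ we have $\Pi_Hf-f=L_H+O(h^{1+\alpha})$. Also $\int|\varphi|\lesssim1$, and the part of this integral over $|x|>0.3$ is $O(h^\infty)$. Hence $\int_{|x|\le0.3}\beta\varphi\gtrsim h$. The claim follows from Hölder's inequality, because $\|\varphi\|_{L_{p'}(\mathbb R^d)}\lesssim h^{-d/p}$. ∎

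### 5.5 Proofs Related to Section 3

**Proof of Theorem 1.** The upper bound follows from Proposition 6, $|\bar B|\lesssim h$ and $N^{-1/2}\le h$. The lower bound follows from Propositions 6 and 10. ∎

**Proof of Theorem 2.** Propositions 6 and 7, together with $|\bar B|\lesssim h$, give the upper bound. Propositions 6 and 10 give the lower bound. The term $N^{-1/2}$ decreases in $h$, while the other two terms increase. It balances them at $h_*$ and at
$$h_1=\max\{n^{-1/(d+2)},(Mn)^{-1/(2d+1)}\},$$
respectively. The infimum is thus of the order of $N^{-1/2}$ at $h=\min\{h_*,h_1\}$, which is the stated rate. ∎

**Proof of Theorem 3.** The first bound in (i) combines Propositions 6, 10 and 11. Proposition 11 with $p=\infty$ gives a point $x$ with $|\beta(x)|\gtrsim h$. For each candidate, $f_{D,H}(x)-\Pi_Hf(x)$ has size $(h+\sigma)N^{-1/2}\lesssim h^{1+\alpha}$. By (6), its mean at the winner is $o(h)$, which proves the pointwise bound.

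For (ii), use Propositions 6 and 7 with $M_0=1$. If $p=2$, take the first bound of Proposition 7. Otherwise take the second, with $q=d/\alpha_p\ge p$. The best width is $h=n^{-1/(d+2+2\alpha_p)}$. ∎

**Proof of Theorem 4.** Sufficiency follows from Propositions 6 and 7.

For necessity, let $h=h_*$ and $f(x)=x_l/2$, so that $\Pi_Hf-f=B_H$ on $\mathcal X_0$. By the hypothesis and Proposition 6, $\|\mathbb EB_{H^*}\|_q\le Ch^{1+d/q}$ for every rule.

Fix a real $\Phi\in C_c^\infty(\mathbb R^d)$. For large $n$, the function $u=h^{-d}\Phi(\cdot/h)$ is supported in $\mathcal X_0$. Use the rule that maximizes $\langle B_H,u\rangle$. By (7), (8) and Hölder's inequality,
$$\frac h{8\pi}\int|\theta\cdot\mathbf e_l|\,|\hat\Phi(\theta)|\,d\nu(\theta)\le\mathbb E\langle B_{H^*},u\rangle\le Ch\,\|\Phi\|_{L_{q'}(\mathbb R^d)}.$$
Summing over $l$ gives $\|\hat\Phi\|_{L_1(\nu)}\le C\|\Phi\|_{L_{q'}(\mathbb R^d)}$, with $C$ independent of $\Phi$. This extends to complex $\Phi$ by taking real and imaginary parts, and it is the dual form of (3). For $d=3$, the exponent $3/\alpha$ ranges over $(3,\infty)$. ∎

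**Proof of Theorem 5.** Part (ii) follows from Propositions 6 and 11 as in Theorem 3, since $(d-1)/2\ge\alpha$.

For (i), the uniform distribution on a cell has covariance $\frac1{12}A^{-1}A^{-\top}=\frac1{12}S^{-2}$. Apply Taylor's formula in each interior cell. The boundary cells have total volume $O(h)$, so
$$\|f-\Pi_Hf\|^2=h^2\phi(s)+O(h^{2+\alpha}),\qquad\phi(s)=\frac1{12}\sum_ls_l^{-2}\int_{\mathcal X}(\partial_lf)^2 .$$
In Lemma 8(a), the variance term is $O(1/N)=O(h^{2+2\alpha})$, and $V_H$ has size $h^{2+\alpha+d/2}$. By Markov's inequality, the event $E$ that $|V_{H^i}|>h^{2+\alpha}$ for some $i$ has probability $O(Mh^2)$.

Let $H^\circ$ be the candidate that minimizes $\phi$. This choice ignores the translations, so $\mathbb EB_{H^\circ}=0$. Outside $E$, we can have $H^*\ne H^\circ$ only if two candidates have values of $\phi$ within $Ch^\alpha$ of each other. That event is independent of $D$. Its probability is $O(M^2h^\alpha/\underline c)$, because $\phi(s)$ has a density bounded by $C/\underline c$. Consequently
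$$\sup_{\mathcal X_0}|\bar B|\lesssim h\,\mathbb P(H^*\ne H^\circ\mid D)\lesssim M^2h^{1+\alpha}/\underline c+h\,\mathbb P(E\mid D).$$
The last term has root mean square $O(\sqrt M\,h^2)$. Proposition 6 completes the proof. ∎

## 6 Conclusion

Best-scored selection gives each part of the histogram transform its own role. The translation creates the advantage of the ensemble, and on its own it does not survive two candidates. The rotation preserves the advantage against every rule, up to sharp thresholds in $M$ and $p$. The stretching absorbs the selection as long as the candidates are few.

Our two-sided bounds concern equal widths, a uniform design and interior risk. Under the Jeffreys prior, we have not located the number of candidates at which the training error starts to do harm.
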